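# Optimal convergence rates for direct search on zero residual ℓ₁ and ℓ∞ problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest possible convergence of derivative free methods on zero residual $\ell_1$ and $\ell_\infty$ data fitting problems is determined. The dimension $n\ge2$ and a sufficiently large bound on the condition number are fixed, but the number of residuals is not. The initial point is near a solution, and only exact values of the objective are available. For deterministic methods which evaluate a fixed number $p$ of points per iteration, the best worst case error after $k$ iterations is $\exp(-\Theta(k^2))$. As $p\to\infty$ the coefficient of $k^2$ is asymptotic to $(\log p)/2$ for $\ell_1$ problems, and to $(\log p)/(2n-2)$ for $\ell_\infty$ problems. The lower bounds hold even for linear residuals. With success probability one half, random perturbations reduce the number of evaluations needed for accuracy $\epsilon$ from $\Theta(\sqrt{\log(1/\epsilon)})$ to $\Theta(\log\log(1/\epsilon))$, and to a constant when the residuals are linear.

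## Contents

1. Introduction
2. Connections with convex polytopes
3. Frames
4. The algorithm
5. Convergence
6. Discussion and conclusion

## 1 Introduction

The data fitting problems considered are

$$\min\ \|F(x)\|_1\quad\text{and}\quad\min\ \|F(x)\|_\infty\qquad\text{over }x\in R^n,\tag{1}$$

where $n\ge2$ and $F$ is a smooth vector of residuals. A problem has zero residual if $F(x^*)=0$ at its solution $x^*$. Only the objective value is observed, not the individual residuals.

Price, Reale and Robertson [13] tested a frame based direct search method on zero residual $\ell_1$ problems. They compared one deterministic and three randomized versions, and found those with random perturbations the most reliable. Their convergence theorem gives no rate. This article asks how fast any method can converge on such problems, and how much of that speed depends on randomness.

Let $\|\cdot\|$ be the 2-norm, let $B(x,\rho)$ be a closed ball, and fix $\kappa\ge3\sqrt n$. The class $\mathcal S$ consists of the functions $f$ for which there are a point $x^*\in B(0,1/4)$ and a convex, positively homogeneous function $\phi$ with

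$$\|y\|\le\phi(y)\le\kappa\|y\|,\qquad |f(x^*+y)-f(x^*)-\phi(y)|\le\|y\|^2\qquad\text{for }\|y\|\le1.\tag{2}$$

Thus $x^*$ is a sharp local minimizer. The subclass $\mathcal S_1$ has $\phi(y)=a_0^Ty+\sum_i|a_i^Ty|$, with any finite number of terms.

Suppose a zero residual problem has a Lipschitz Jacobian of full column rank at $x^*$. After rescaling, it lies in $\mathcal S$ for some $\kappa$, provided the initial point $0$ is close enough to $x^*$. The $\ell_1$ problems then lie in $\mathcal S_1$.

A *method* knows $n$ and $\kappa$. At each iteration it evaluates $f$ at up to $p$ points, chosen in any way from the values already seen. Its error $\epsilon_k$ is the distance from $x^*$ to the nearest point evaluated in the first $k$ iterations. Let $E_k$ be the infimum, over deterministic methods, of the worst case of $\epsilon_k$ on the class. The main result is

$$\frac{\log(p/p_0)}{2r}\le\liminf_{k\to\infty}\frac{\log(1/E_k)}{k^2}\le\limsup_{k\to\infty}\frac{\log(1/E_k)}{k^2}\le\frac{\log(p+1)}{2r},\tag{3}$$

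with the following values.

| Class | $r$ | $p_0$ |
|---|---|---|
| $\mathcal S$, or its zero residual $\ell_\infty$ problems | $n-1$ | $25n^{3/2}$ |
| $\mathcal S_1$, or its zero residual $\ell_1$ problems | $1$ | $50n^5$ |

The lower limit in (3) is also positive for every $p\ge1$. Deterministic methods can therefore converge superlinearly throughout $\mathcal S$, but not with any R-order greater than one. A randomized method converges R-quadratically with high probability, using $O(n^2)$ evaluations per step.

For convex functions, linear rates from function values are known [14, 9]. Recent lower bounds for exact function values [8, 15] concern the dependence on dimension for general convex functions. Superlinear rates at sharp minimizers have been obtained from richer information: the residuals and their Jacobian [5], subgradients and the optimal value [4], or higher order derivatives [6]. Neither side of (3) appears to be known.

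Section 2 proves the lower bound on the error by keeping a kink at every evaluated point. Section 3 shows how to find places where the kinks are weak, and Section 4 uses these places to locate $x^*$. Section 5 completes (3) and treats randomized methods.

## 2 Connections with convex polytopes

Suppose positive values $f_i$ have been recorded at distinct points $x_i$. For a candidate minimizer $c$, put

$$z_i(c)=(x_i-c)/f_i,\qquad K(c)=\operatorname{conv}\{\pm z_i(c)\}.$$

Let $B=B(0,1)$, and scale volumes so that $\operatorname{vol}B=1$. The *cell* of $x_i$ is the convex set

$$C_i(c)=\{g\in B:\ g^Tz_i(c)\ge|g^Tz_j(c)|\text{ for all }j\}.$$

If $K(c)$ and every cell have positive volume, then each $z_i(c)$ is on the boundary of $K(c)$. The norm $\phi$ with unit ball $K(c)$ then satisfies $\phi(x_i-c)=f_i$ for all $i$. Hence $c$ cannot be ruled out as the minimizer.

Three standard facts about convex bodies in $R^n$ are needed.

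* **(F1)** A body $S=-S$ contains an ellipsoid $E=-E$ with $S\subset\sqrt nE$ [7].
* **(F2)** Let a linear function have a range of length $W$ on a body. The part of the body where it lies in a given interval of length $H$ has at most a fraction $nH/W$ of the volume. This holds because the body contains two cones, of total height equal to its width, over its largest cross section.
* **(F3)** At the centroid, that function exceeds its minimum on the body by at least $W/(n+1)$ [2].

The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [10]. Its second step adapts the classical construction of a polytope with vertices on given rays and with given curvatures [1].

**Theorem 1** *There is a constant $C$, depending only on $n$, with the following property. For every deterministic method and every $k\ge1$, the bound*

$$\epsilon_k\ge(p+1)^{-k^2/(2r)}\,\bigl(k(p+1)\bigr)^{-Ck}\tag{4}$$

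*holds*

*(a) with $r=n-1$, for some $f(x)=\|A(x-x^*)\|_\infty$ in $\mathcal S$; and*

*(b) with $r=1$, for some $f(x)=\|A(x-x^*)\|_1$ in $\mathcal S_1$ which has at most $kp+n$ residuals.*

*For each such method there is also a single $f(x)=\phi(x-x^*)$ in $\mathcal S$, with $\phi$ a norm, for which (4) holds with $r=n-1$ for all $k$.*

**Proof:** Put $\theta=1/(p+1)$, $\tau_k=1/(10(k+1)^2)$ and $a_k=(\tau_k/8)^n$. Define

$$R_0=2/3,\qquad R_{k+1}=R_k+2\tau_k,\qquad V_{k+1}=(1-\tau_k)^n\theta V_k.$$

Then $R_k<1$ for all $k$. After $k$ iterations there will be a ball $B(c_k,\delta_k)$, and a convex body $D_i$ for each recorded point, such that

$$\operatorname{vol}D_i\ge V_k,\qquad D_i\subset C_i(c),\qquad\|z_i(c)\|\le R_k\qquad\text{for all }c\in B(c_k,\delta_k).\tag{5}$$

Initially record the value 2 at each coordinate vector $e_i$. Let $c_0=0$, and let $D_i$ be a small ball about $e_i/2$. For small enough $\delta_0\le1/4$ and $V_0>0$, depending only on $n$, condition (5) holds and $K(c)\supset B/(3\sqrt n)$ for all $c\in B(0,\delta_0)$. Since $V_k\le2^{-k}V_0$, we may also assume $V_k\le a_k$ for all $k$.

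Assume (5), and write $\tau=\tau_k$ and $a=a_k$. The method names at most $p$ points. Those already recorded keep their values, and the rest are called new. Let $m$ be the number of old and new points together.

*Step 1: moving the centre.* Apply (F1) to $\operatorname{conv}(\pm D_i)\subset B$. The semi-axes of the ellipsoid are at most 1, and their product is at least $n^{-n/2}V_k$. The second largest is therefore at least

$$\omega=V_k^{1/(n-1)}/n.$$

So $\operatorname{conv}(\pm D_i)$ contains the disc of radius $\omega$ about $0$ in some two dimensional subspace $P_i$.

For each old $i$, and each line $L$ through two of the $m$ points, choose a hyperplane containing $L+P_i^\perp$. This gives at most $m^3$ hyperplanes. Put $d=\delta_k/(4nm^3)$. By (F2), the points within $d$ of these hyperplanes fill at most half of $B(c_k,\delta_k/2)$. Let $c=c_{k+1}$ be any other point of that ball.

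The vectors $x_j-c$ are pairwise non-parallel and have length at least $d$. If $w$ lies on one of the lines, then the projection of $w-c$ onto $P_i$ has length at least $d$. Hence

$$\max_{g\in D_i}|g^T(w-c)|\ge\omega d\qquad\text{for every old }i.\tag{6}$$

*Step 2: choosing the new values.* Let $C_i$ be the cells at $c$ before the new points are added. The sets $\pm C_i$ cover $B$ and overlap only in null sets. Let $\mu$ be the measure on $B$ with density $1/\min\{\operatorname{vol}C_i,a\}$ on $\pm C_i$. This density lies between $1/a$ and $1/V_k$, and $\mu(C_i)\ge1$.

Give each new point the vector $z_j=t_j(x_j-c)$, where $t_j\ge0$, and write $C'_j$ for the resulting cells of all $m$ points. Let $T$ be the set of $t$ for which $\mu(C'_j)\le\theta$ for every new $j$. It contains $0$. For fixed $t$ and almost every $g$, the largest of the numbers $\pm g^Tz_j$ is attained only once. So each $\mu(C'_j)$ is continuous in $t$, and $T$ is closed.

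Every $t\in T$ gives

$$\|z_j\|\le R_k+\tau\qquad\text{for all }j.\tag{7}$$

Indeed, suppose a new $z_j$ is longer, and let $g$ be within $\tau/8$ of $\pm z_j/(2\|z_j\|)$. Then

$$|g^Tz_j|\ge\frac{4-\tau}{4+\tau}\|g\|\|z_j\|\ge\frac{\|g\|\|z_j\|}{1+\tau}>R_k\|g\|.$$

So two disjoint balls, each of volume $a$, are covered by the cells of the new points and their negatives. These balls have total measure at least 2, whereas those cells have total measure at most $2p\theta<2$. This proves (7), and shows that $T$ is compact.

Choose $t\in T$ to maximize $\sum t_j$. Increasing one $t_j$ cannot enlarge any other cell, so maximality forces $\mu(C'_j)=\theta$ for every new $j$. In particular $t_j>0$. Return the values $f_j=1/t_j$ to the method.

By symmetry $C_i$ and $-C_i$ lose equal measure, so each loses at most $p\theta$. Each old cell thus keeps at least a fraction $1-p\theta=\theta$ of its volume. Each new cell has volume at least $\theta V_k$, and meets one of the sets $\pm C_l$ in measure at least $\theta/(2m)$. Consequently every cell $C'_i$, old or new, has volume at least $\theta V_k$ and contains at least a fraction

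$$\beta=\theta a/(2m)$$

of the volume of one of the sets $\pm C_l$.

*Step 3: finding a ball of centres.* The cell $C'_i$ is cut from $B$ by the inequalities $g^T(z_i\pm z_j)\ge0$ with $j\ne i$. Consider one of them. Moving the centre to $c+u$ subtracts $\lambda u$ from $z_i\pm z_j$, where $\lambda=1/f_i\pm1/f_j$. If $\lambda=0$ the inequality is unchanged. Otherwise

$$z_i\pm z_j=\lambda(w-c),\qquad w=(x_i/f_i\pm x_j/f_j)/\lambda,$$

and $w$ lies on the line through $x_i$ and $x_j$. Put $y=\operatorname{sign}(\lambda)(w-c)$. The inequality reads $g^Ty\ge0$ at $c$. It holds at $c+u$ for every $g\in B$ with $g^Ty\ge\|u\|$.

Let $[0,H]$ be the range of $g^Ty$ on $C'_i$. Each set $\pm C_l$ contains $0$, so by (6) the range of $g^Ty$ on it has length at least $\omega d$. Step 2 and (F2) now give $H\ge\beta\omega d/n$.

Let $\bar g$ be the centroid of $C'_i$, and put $D'_i=\tau\bar g+(1-\tau)C'_i$. By (F3), every $g\in D'_i$ satisfies

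$$g^Ty\ge\delta_{k+1},\qquad\text{where}\quad\delta_{k+1}=\frac{\tau\beta\omega d}{n(n+1)}.$$

Thus $D'_i$ lies in the cell of $x_i$ for every centre in $B(c,\delta_{k+1})$, and its volume is at least $V_{k+1}$. As $\delta_{k+1}\le\tau d$, moving the centre within this ball multiplies $\|z_i\|$ by at most $1+\tau$. With (7), this establishes (5) for $k+1$. The new ball lies inside the old one, and is at distance at least $\delta_{k+1}$ from every recorded point.

*Step 4: the rate.* We have $V_k\ge2^{-n}\theta^kV_0$ and $m\le n+(k+1)p$. Hence, for some $C'$ depending only on $n$,

$$\delta_{k+1}\ge\delta_k\,(p+1)^{-k/(n-1)}\bigl((k+1)(p+1)\bigr)^{-C'}.$$

Multiplying these inequalities bounds $\delta_k$ below by the right side of (4), with $r=n-1$.

Let $\phi_k$ be the norm whose unit ball is $K(c_k)$ after $k$ iterations. This polytope lies between $B/(3\sqrt n)$ and $B$, and its facets give a representation $\phi_k(y)=\|Ay\|_\infty$. The function $\phi_k(x-c_k)$ reproduces all returned values, so on it $\epsilon_k\ge\delta_k$. This proves (a).

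The $c_k$ converge to a point $x^*$ lying in all the balls, and a subsequence of the $\phi_k$ converges locally uniformly to a norm $\phi$. The function $\phi(x-x^*)$ reproduces every returned value, which proves the last assertion.

For (b), apply the construction in the plane of the first two coordinates, and add $|x_3|+\dots+|x_n|$ to each returned value. The unit ball of the planar norm has at most $kp+2$ pairs of vertices. Its polar is a symmetric polygon, and so is a sum of at most $kp+2$ segments. The planar norm is therefore a sum of that many absolute values of linear functions. The resulting norm on $R^n$ lies between $\|y\|$ and $\sqrt{n+16}\,\|y\|\le\kappa\|y\|$. ♠

## 3 Frames

A *patch* is a quadruple $(v,\ell,g,\eta)$ such that every subgradient of $\phi$ at every point of $B(v,\ell)$ is within $\eta$ of $g$. The function $\phi(y)-g^Ty$ is then $\eta$-Lipschitz on that ball. For example, $(v,\ell,0,\kappa)$ is always a patch.

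Patches are improved using second differences

$$\Delta(v,s,w)=\phi(v+sw)-2\phi(v)+\phi(v-sw),\qquad\|w\|=1,$$

which are non-negative by convexity. The *frame* with centre $v$ and size $s$ is $\{v\pm se_i:i=1,\dots,n\}$. If all the points involved lie in the ball of a patch, then telescoping gives

$$\sum_{j=1}^Q\Delta(y+jsw,s,w)\le2\eta s.\tag{8}$$

**Lemma 2** *Let $(v,\ell,g,\eta)$ be a patch, let $B(v',2s)\subset B(v,\ell)$, and let $0<\alpha\le1$. Suppose $\Delta(v',s,w)\le4\alpha\eta s$. Let $\gamma$ be the central difference quotient formed from estimates of $\phi(v'\pm sw)$ with errors at most $\alpha\eta s$. Then $|\xi^Tw-\gamma|\le5\alpha\eta$ for every subgradient $\xi$ at every point $z\in B(v',\alpha s)$.*

**Proof:** Convexity and the Lipschitz property give

$$s\,\xi^Tw\le\phi(z+sw)-\phi(z)\le\phi(v'+sw)-\phi(v')+2\alpha\eta s\le s\gamma+\tfrac12\Delta(v',s,w)+3\alpha\eta s.$$

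Replacing $w$ with $-w$ gives the other inequality. ♠

The next lemma gives three ways of finding small second differences. The nested scales in part (a) resemble lexicographic differentiation [11]. Part (c) is a discrete form of an argument of Lee, Sidford and Vempala [9], which builds on work of Bubeck and Eldan [3].

**Lemma 3** *Let $(v,\ell,g,\eta)$ be a patch with $\ell\le\|v\|$. Each procedure below returns a patch $(v',\sigma\ell,g',\eta/q)$ whose ball lies in $B(v,\ell)$. It uses estimates of $\phi$ on $B(v,\ell)$ with errors at most $\sigma\eta\ell/4$. The number $\sigma\in(0,1)$ depends only on $n$, $q$ and the procedure.*

*(a) For any integer $Q>11\sqrt n$, the factor $q=Q/(11\sqrt n)$ is obtained from $n-1$ successive batches of $Q+2$ points.*

*(b) If $\phi(y)=a_0^Ty+\sum_i|a_i^Ty|$ and $Q>10n^3$ is an integer, then $q=Q/(10n^3)$ is obtained from one batch of $(2n+1)Q$ points.*

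*(c) Any $q>1$ is obtained, with probability at least $1-n/q$, from one frame with a randomly perturbed centre. Here $\sigma\ge1/(750n^2q^3)$, and $O(n\log(nq))$ random bits are used.*

**Proof:** (a) Put $\alpha=1/Q$, and let $w_1,\dots,w_{n-1}$ be an orthonormal basis of $v^\perp$. With $s=\ell/(Q+2)$, estimate $\phi$ at $v+jsw_1$ for $j=0,\dots,Q+1$. Move to the point with $1\le j\le Q$ whose estimated second difference is least.

Each estimated second difference has error at most $\alpha\eta s$. By (8), the true one at the chosen point is at most $4\alpha\eta s$. Lemma 2 yields a number $\gamma_1$ and a ball of radius $\alpha s$. Repeat within that ball along $w_2$, and so on, keeping the same $g$ and $\eta$.

The final ball is $B(v',\sigma\ell)$, with $\sigma=(Q(Q+2))^{1-n}$. All subgradients $\xi$ on it satisfy $|\xi^Tw_i-\gamma_i|\le5\alpha\eta$ for every $i$. Define $g'$ by requiring that $w_i^Tg'=\gamma_i$, and that $v'^Tg'$ equal the estimate of $\phi(v')$. The component of $\xi-g'$ orthogonal to $v$ then has length at most $5\sqrt n\,\alpha\eta$.

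If $\xi$ is a subgradient at $z\in B(v',\sigma\ell)$, homogeneity gives $\xi^Tz=\phi(z)$. Hence

$$|\xi^Tv'-\phi(v')|=|\phi(z)-\phi(v')-\xi^T(z-v')|\le2\sigma\eta\ell,$$

and so $|(\xi-g')^Tv'|\le3\sigma\eta\ell\le\alpha\eta\ell$. Now $v'-v$ is orthogonal to $v$ and has length at most $\ell\le\|v\|$. The component of $\xi-g'$ along $v$ is therefore at most $(1+5\sqrt n)\alpha\eta$. Thus $\|\xi-g'\|\le11\sqrt n\,\alpha\eta$.

(b) Let $W(y,s)$ be the sum of $\|a_i\|$ over those $i\ge1$ for which the hyperplane $a_i^\perp$ meets $B(y,s)$. The identity

$$\Delta(y,s,w)=2\sum_{i\ge1}\max\{s|a_i^Tw|-|a_i^Ty|,\,0\}$$

shows that $\Delta(y,s,w)\le2sW(y,s)$. Put $\rho=\ell/(2\sqrt n)$. Each $a_i$ has a coordinate of magnitude at least $\|a_i\|/\sqrt n$, so the identity also gives

$$2\rho\,W(v,\rho)\le\sum_{j=1}^n\Delta(v,\ell,e_j)\le2n\eta\ell.$$

Hence $W(v,\rho)\le2n^{3/2}\eta$.

Fix $t_1,\dots,t_Q\in B(0,1/2)$ with no $n+1$ of them on a hyperplane. By compactness there is $\sigma_0\in(0,1/4]$ such that no hyperplane meets more than $n$ of the balls $B(t_j,\sigma_0)$. With $s=\sigma_0\rho$ this gives

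$$\sum_{j=1}^QW(v+\rho t_j,s)\le nW(v,\rho).$$

Put $\alpha=2n^{5/2}/Q$. At one of the centres $v+\rho t_j$, all $n$ coordinate second differences of step $s$ are then at most $2\alpha\eta s$.

Estimate $\phi$ at all these centres and on their frames of size $s$. Choose the centre whose largest estimated second difference is least. With $\sigma\ell=\alpha s$, its true second differences are at most $4\alpha\eta s$. By Lemma 2, the central difference gradient $g'$ is within $5\sqrt n\,\alpha\eta=\eta/q$ of every subgradient on the new ball.

(c) Put $\alpha=1/(5\sqrt n\,q)$. Let $Q$ be the power of two in $[\alpha^{-2},2\alpha^{-2})$, and let $s=\ell/(3\sqrt n\,Q)$. Choose $v'=v+sJ$, with $J$ uniform on $\{1,\dots,Q\}^n$.

By (8), each $\Delta(v',s,e_i)$ has mean at most $2\eta s/Q$. It therefore exceeds $4\alpha\eta s$ with probability at most $\alpha/2$. If none does, Lemma 2 applies as in (b), with $\sigma=\alpha s/\ell\ge\alpha^3/(6\sqrt n)$. ♠

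Part (b) needs only one batch because the kinks of an $\ell_1$ function are hyperplanes, and a hyperplane passes near few points in general position.

## 4 The algorithm

Algorithm 1 keeps an iterate $x$, a bound $\delta\ge\|x-x^*\|$, and $n+1$ patches $(v_j,\ell,g_j,\eta)$ for $j=0,\dots,n$. Let $G$ be the matrix with rows $(g_j-g_0)^T$ for $j=1,\dots,n$, and put

$$\Gamma=(6\kappa\sqrt n)^n,\qquad\Lambda=4\sqrt n\,\Gamma.$$

The initialization ensures that, from then on,

$$\ell\le1/8,\qquad7/8\le\|v_j\|\le9/8,\qquad\Lambda\eta\le1,\qquad\|G^{-1}\|\le\Gamma.\tag{9}$$

---

**Algorithm 1**

I. Initialize $x$, $\delta$ and the patches as in Section 4.2.

II. Refine each patch once by Lemma 3, using the estimates (10) for the current $x$ and $\delta$.

III. Take $r$ ray steps with the patches held before step II. Multiply $\delta$ by $\Lambda\eta$ after each one.

IV. Replace the patches with the refined ones, and go to step II.

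---

One pass through steps II to IV is called a *cycle*. Steps II and III do not use each other's results, so their evaluations can share iterations.

### 4.1 The ray step

Put $h=\delta/\ell$. Evaluate $f$ at two points on each of $n+1$ rays from $x$, and form

$$b_j=2f(x+hv_j)-f(x+2hv_j).$$

The next iterate is $x^+=x-G^{-1}(b_1-b_0,\dots,b_n-b_0)^T$. This intersects affine models of $f$, as Charisopoulos and Davis [4] do with exact subgradients.

**Lemma 4** *If (9) holds and $\|x-x^*\|\le\delta\le\eta\ell^2/9$, then $\|x^+-x^*\|\le\Lambda\eta\delta$. If $f(x^*+y)=f(x^*)+\phi(y)$ for all $y$, the upper bound on $\delta$ is not needed.*

**Proof:** Let $u=x-x^*$. By homogeneity,

$$2\phi(u+hv_j)-\phi(u+2hv_j)=2h\bigl[\phi(v_j+u/h)-\phi(v_j+u/(2h))\bigr].$$

Both arguments on the right lie in $B(v_j,\ell)$, so this is within $\eta\delta$ of $g_j^Tu$. The remainders in (2) contribute at most $9h^2\le\eta\delta$ to $b_j$, and they vanish in the second case of the lemma. Hence $b_j-b_0$ is within $4\eta\delta$ of $(g_j-g_0)^Tu$. Multiplying by $G^{-1}$ completes the proof. ♠

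### 4.2 Frame sizes and initialization

Values of $\phi$ are estimated by

$$\phi(y)\approx\frac{f(x+hy)-f(x)}{h},\qquad h=\sqrt\delta.\tag{10}$$

If $\|y\|\le2$ and $\delta\le1/9$, then (2) bounds the error by $(9\delta+3\kappa\delta)/h\le12\kappa\sqrt\delta$. A cycle therefore meets the accuracy requirements of Lemmas 3 and 4 if it begins with

$$\delta\le\bigl(\sigma\eta\ell/(48\kappa)\bigr)^2,\tag{11}$$

where $\sigma$ belongs to that cycle's refinement.

Any prescribed $\delta$ is reached from $x=0$ and $\delta=1/4$ by a grid search. On $B(x^*,1/2)$, the value $f(y)-f(x^*)$ lies between $\|y-x^*\|/2$ and $2\kappa\|y-x^*\|$. So the lowest point of a finite $\delta/(8\kappa)$-net of $B(x,\delta)$ is within $\delta/2$ of $x^*$. The values of $\ell$, $\eta$ and $\sigma$ used below do not depend on $f$. The grid search is run first, until (10) is accurate enough for the whole initialization and (11) holds for the first cycle.

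The patches are then built in turn. Let $u_0$ be any unit vector. For $j\ge1$, let $u_j$ be a unit vector orthogonal to $g_i-g_0$ for all $i<j$, with its sign chosen so that $u_j^Tg_0\le0$. Refine the patch $(u_j,1/(8\kappa),0,\kappa)$ a fixed number of times, the same for each $j$, until $\eta$ reaches a chosen value $\eta_0\le1/\Lambda$.

It remains to check the last bound in (9). A subgradient $\xi$ at $z\in B(u_j,1/(8\kappa))$ satisfies

$$\xi^Tu_j=\phi(z)+\xi^T(u_j-z)\ge\phi(u_j)-1/4\ge3/4.$$

So $(g_j-g_0)^Tu_j\ge1/2$, and each row of $G$ is at distance at least $1/2$ from the span of the earlier rows. Hence $|\det G|\ge2^{-n}$. Since $\|G\|\le3\kappa\sqrt n$, the least singular value of $G$ is at least $2/\Gamma$.

Later refinements have nested balls, so each $g_j$ stays within $2\eta_0$ of its initial value. They change $G$ by at most $4\sqrt n\,\eta_0\le1/\Gamma$ in norm, and (9) persists.

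## 5 Convergence

**Theorem 5** *Let $n\ge2$ and $\kappa\ge3\sqrt n$. For each class in the table of Section 1 and each $p\ge1$, the bounds (3) hold and the lower limit is positive. In particular, for fixed $n$ and $\kappa$, deterministic methods need $\Theta(\sqrt{\log(1/\epsilon)})$ evaluations in the worst case to reach error $\epsilon$.*

**Proof:** Theorem 1 gives the last inequality in (3). For the first, suppose $p>p_0$.

On $\mathcal S$, use Lemma 3(a) with $Q=\lfloor p/(2n)\rfloor$, and take $r=n-1$. On $\mathcal S_1$, use Lemma 3(b) with $Q=\lfloor p/(4n^2)\rfloor$, and take $r=1$. In both cases $q\ge p/p_0>1$.

A cycle occupies $r$ iterations. Each of these evaluates the current iterate, one batch for each patch, and the points of one ray step. The totals in the two cases are

$$(n+1)(Q+4)+1\qquad\text{and}\qquad(n+1)\bigl((2n+1)Q+2\bigr)+1,$$

and each is at most $p$.

Choose $\eta_0$ with $\Lambda\eta_0\le(\sigma/q)^2$. A cycle multiplies the right side of (11) by $(\sigma/q)^2$, and multiplies $\delta$ by at most $\Lambda\eta_0$. So (11) always holds. After $t$ cycles,

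$$\delta\le\prod_{i=0}^{t-1}(\Lambda\eta_0q^{-i})^r\le q^{-rt(t-1)/2}.$$

The cost of initialization does not depend on $f$, so $t=k/r-O(1)$ cycles are complete after $k$ iterations. Thus

$$\log(1/\epsilon_k)\ge\frac{k^2\log q}{2r}-O(k)$$

uniformly on the class, which proves (3).

If $p\le p_0$, run the method for a fixed larger batch size, and spread each batch over a bounded number of iterations. The lower limit remains positive. ♠

For randomized methods each evaluation is counted as one iteration.

**Theorem 6** *Fix $n$ and $\kappa$.*

*(a) For each $\beta\in(0,1)$ there are a randomized method and a constant $N_0$ with the following property. For every $f\in\mathcal S$, with probability at least $1-\beta$, the error after $N_0+t\,[2(n+1)(n+15)+1]$ evaluations is at most $2^{-2^t}$ for all integers $t\ge0$.*

*(b) Let $0<\epsilon<1/2$, and let $f\in\mathcal S$ satisfy $f(x^*+y)=f(x^*)+\phi(y)$ for all $y$. Then $2(n+1)^2+2$ evaluations and $O(\log(1/\epsilon))$ random bits give error at most $\epsilon$ with probability at least $1-\epsilon$.*

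**Proof:** (a) Initialize using Lemma 3(a). In each cycle use Lemma 3(c) with $q=1/\eta$, and take $r=15$. A cycle squares $\eta$ and costs $2(n+1)(n+15)+1$ evaluations, including $f(x)$.

It multiplies the right side of (11) by $(\sigma^+\eta)^2$, where $\sigma^+\ge\eta^6/(750n^2)$ belongs to the next cycle. It multiplies $\delta$ by $(\Lambda\eta)^{15}$, which is smaller if $\eta_0$ is small enough. So (11) persists, and $\delta\le\eta_0^{2^t}$ after $t$ cycles. The probability that any refinement fails is at most $2n(n+1)\eta_0$, which can be made less than $\beta$.

(b) Keep $x=0$ and $\delta=1/4$. The quotient in (10) now has error at most $2\kappa\delta/h$ for every $h>0$, so a large $h$ replaces the grid search. Build each patch with one application of Lemma 3(c), using $q=\kappa\Lambda/\epsilon$. Then $\Lambda\eta=\epsilon$, and the failure probability is at most $n(n+1)/q\le\epsilon$. Take one ray step and evaluate $f(x^+)$. Lemma 4 gives the result. ♠

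The final theorem shows that the number of random bits in part (b), and the $O(\log\log(1/\epsilon))$ evaluations in part (a), are of optimal order. The latter order is familiar from average case zero finding [12].

**Theorem 7** *(a) Suppose a method uses at most $N\ge1$ evaluations and $b$ random bits. There is a zero residual linear $\ell_1$ problem in $\mathcal S_1$ on which every run has error at least $2^{-C(b+1)N^2}$, where $C$ depends only on $n$.*

*(b) For every randomized method there is a zero residual $\ell_1$ problem in $\mathcal S_1$, with $n$ twice continuously differentiable residuals, on which, with probability at least $7/8$, the bound $\epsilon_N\ge\frac12\,32^{-4^N}$ holds for all $N\ge1$.*

**Proof:** (a) Running all $2^b$ seeds side by side is a deterministic method with $p=2^b$. Apply Theorem 1(b) with $k=N$.

(b) Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]$, and zero outside $(-1,1)$. Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,1]$. Put

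$$\rho_j=32^{-4^j},\qquad z_j=\sum_{i<j}\theta_i\rho_i^3,\qquad z=\lim z_j,\qquad\psi(t)=t-\sum_{j\ge0}\theta_j\rho_j^3\,\chi\!\left(\frac{t-z_j}{\rho_j}\right).$$

Then $\psi$ is $C^2$, and $0\le z-z_j\le\rho_j/4$. Also

$$\psi(t)-(t-z)=\sum_j\theta_j\rho_j^3\bigl[1-\chi\bigl((t-z_j)/\rho_j\bigr)\bigr].$$

A non-zero term requires $\rho_j<4|t-z|$, so the sum is at most $16|t-z|^2\sum\rho_j\le|t-z|^2$. Hence $f(x)=|\psi(x_1)|+|x_2|+\dots+|x_n|$ lies in $\mathcal S_1$, with $x^*=ze_1$.

Simulate the method, answering its $j$th evaluation using only the terms of $\psi$ with index less than $j$. The first coordinate $t_j$ of the $j$th point then depends only on the method's random choices and on $\theta_0,\dots,\theta_{j-2}$. Given these, $z_j$ is uniform on an interval of length $\rho_{j-1}^3$. So $|t_j-z_j|\le\rho_j$ has probability at most $2\rho_{j-1}$.

With probability at least $7/8$ this occurs for no $j\ge1$. In that case all omitted terms vanish at $t_j$, because they are supported in $[z_j-\rho_j,z_j+\rho_j]$. The simulation is then a true run on $f$, and $|t_j-z|\ge\rho_j/2$ for every $j$. By Fubini's theorem, the same probability bound holds for some fixed choice of the $\theta_j$. ♠

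## 6 Discussion and conclusion

Theorem 5 covers every deterministic way of using function values, including finite difference quasi-Newton methods and the version of [13] with fixed frames and no perturbations. The optimal number of iterations is

$$\sqrt{2r\log(1/\epsilon)/\log p},$$

with a relative error which vanishes as $\epsilon\to0$ and then $p\to\infty$. In this limit $\ell_\infty$ fitting takes $\sqrt{n-1}$ times as many iterations as $\ell_1$ fitting.

The results have several limits.

* The constant for a fixed small $p$ is not determined.
* The hard problems in Theorem 1(a) and (b) have more residuals as $k$ grows, and the single norm which works for all $k$ need not be polyhedral. The theorem does not restrict the eventual rate when the number of residuals is fixed.
* Algorithm 1 uses exact arithmetic, and its initialization is exponential in $n$. No claim is made about its numerical performance.

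In conclusion, zero residual problems can be solved superlinearly from function values alone. A deterministic method can be made to meet a kink wherever it looks, and this limits the number of correct digits to a quadratic function of the work done. Randomly perturbing the frame centres avoids strong kinks with high probability, and lets the number of correct digits grow exponentially.
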